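\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Learning Contracts\\ under Stochastic Dominance and Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a principal who learns a bounded contract by making repeated offers to an unknown agent. The agent's action is hidden, and only a random outcome in $\{0,\dots,m\}$ is observed. In general, learning takes a number of rounds exponential in $m$. Chen, Chen, Deng and Huang (2024) showed that two classical assumptions, first-order stochastic dominance and diminishing returns to effort, reduce this to $\tilde O(m^{11}/\eps^{20})$ rounds for an $\eps$-optimal contract, which corresponds to a regret exponent of $20/21$. We determine the optimal exponents under these assumptions. Our algorithm, Integrate, Cut and Commit (ICC), needs $\tilde O(m^{3}/\eps^{4})$ rounds and has regret $\tilde O((mT)^{4/5})$, for any number of actions. Conversely, once $m$ is logarithmic in $1/\eps$ or $T$, every algorithm needs $\tilde\Omega(1/\eps^{4})$ rounds and suffers regret $\tilde\Omega(T^{4/5})$, even if it may offer unbounded payments. Hence $4$ and $4/5$ are the best exponents attainable with a polynomial dependence on the number of outcomes.
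\end{abstract}

\section{Introduction}

Contract design is a model of delegation in which a principal pays an agent according to the outcome of a task, because the effort behind the outcome cannot be observed \citep{grossman1983,dutting2026}. Online contract design is the learning version of this model \citep{ho2016,zhu2023}. The principal knows neither the actions available to the agent, nor their costs, nor the outcome distributions that they induce. In each round she offers a contract, the agent responds with an action that is best for him, and she sees one random outcome. Her performance is measured by the number of rounds needed to find an $\eps$-optimal contract, or by her regret over $T$ rounds against the best bounded contract.

In applications such as crowdsourcing and performance pay, the result of a task is often graded on a fine scale, so the number of outcomes is large. Without further structure, the number of rounds must then grow exponentially \citep{zhu2023}. Economic theory has long worked with two structural conditions \citep{grossman1983,rogerson1985}. Under \textit{first-order stochastic dominance} (FOSD), costlier actions lead to better outcomes. Under the \textit{concavity of distribution function property} (CDFP), this improvement has diminishing returns.

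\citet{chen2024} asked whether such conditions allow regret $O(T^{\kappa})$ for a constant $\kappa<1$ that does not depend on the number of outcomes. They showed that FOSD and CDFP do, with $\kappa=20/21$ and a polynomial dependence on the number of outcomes. The best lower bound that we know of for this model is $\kappa\ge 2/3$, which comes from instances with two outcomes. For the number of rounds, the corresponding gap is between $\eps^{-3}$ and $\eps^{-20}$.

This paper closes the gap. The optimal rates are $\eps^{-4}$ and $T^{4/5}$, so neither of the earlier bounds is tight.

\subsection{Related Work}

\textbf{Learning General Contracts:} Online contract design was introduced by \citet{ho2016}. \citet{zhu2023} gave the first regret bounds without structural assumptions, together with an exponential lower bound on the number of rounds. For a fixed number $M\ge2$ of outcomes, \citet{ai2026} recently showed that the minimax regret is $T^{M/(M+1)}$ up to logarithmic factors. For an agent with $n$ actions, \citet{bacchiocchi2024} obtained regret $\tilde O(M^{n}T^{4/5})$. Our bound has the same exponent of $T$, is polynomial in $M$, and does not depend on $n$.

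\paragraph{Learning Linear Contracts:} When the principal is restricted to paying a fixed share of her reward, the optimal regret is $\tilde\Theta(T^{2/3})$ \citep{zhu2023}. It improves to $\tilde O(\sqrt{nT})$ with $n$ actions \citep{bacchiocchi2025}. Our benchmark contains all bounded contracts, including non-monotone ones. Under these the agent's problem need not be concave, even with FOSD and CDFP.

\paragraph{Learning under FOSD and CDFP:} The closest work is \citet{chen2024}, whose contract-query model we adopt. We also take two ideas from that work. One is to learn the agent's concave tail-probability functions through threshold payments. The other is to treat actions of very small cost separately, discovering them as they become relevant. The remaining tools in our upper bound are classical: the envelope formula \citep{milgrom2002}, the center-of-gravity method \citep{levin1965,newman1965}, and the repair of an approximately incentive compatible contract by mixing it with the reward vector \citep{dutting2021}.

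\subsection{Main Contributions}

We give an algorithm that finds an $\eps$-optimal contract in $\tilde O(m^3/\eps^4)$ rounds and has regret $\tilde O((mT)^{4/5})$. Repairing a contract at a loss of $\eps$ calls for incentive constraints that are accurate to $\eps^2$. Estimating even one action to this accuracy takes $\eps^{-4}$ rounds, so the actions cannot be estimated one at a time. We instead estimate the Legendre transform of each tail function. This transform is an integral of observable quantities, and so all actions share the same samples. The method misses actions that are almost free. For these, we show that a \textit{relative} error of $\eps$ is enough. Each of the resulting $\tilde O(m^2/\eps)$ cutting-plane steps then takes only $\tilde O(m/\eps^3)$ rounds.

We also prove lower bounds with the same exponents. Under FOSD and CDFP, every useful action can be elicited by a monotone contract, so no action can be hidden completely. We construct an action that differs from its neighbors by only about $\eps^2$, yet raises the optimal utility by $\eps$. Apart from an exponentially unlikely guess, eliciting this action requires a contract that is far from optimal. This forces the regret of an explore-then-commit strategy on every algorithm.

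\subsection{Notations}

Vectors in $\R^{m+1}$ are indexed by outcomes. We write $x(\omega)$ for a coordinate and $e_\omega$ for a standard basis vector. We let $(s)_+=\max\{s,0\}$. Logarithms are natural, and $\tilde O,\tilde\Omega$ hide logarithmic factors. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Learning Bounded Contracts: Problem Formulation}

The outcomes are $0,1,\dots,m$, with $m\ge1$. Let $\X=[0,1]^{m+1}$. The principal has a known reward vector $v\in\X$. The agent has actions $a=0,\dots,n$, with outcome distributions $p_a$ and costs $0=c_0<c_1<\dots<c_n$. The principal does not know $n$, the distributions or the costs.

A contract is a vector $x\in\R_{+}^{m+1}$. The agent responds with an action $a(x)$ that maximizes $\ip{p_a}{x}-c_a$, where ties are resolved by an arbitrary fixed rule. The utility of the principal and her benchmark are
\[
u(x)=\ip{p_{a(x)}}{v-x},\qquad \OPT=\sup_{x\in\X}u(x).
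\]
We call $x$ $\eps$-optimal if $u(x)\ge\OPT-\eps$. In round $t$, the principal offers $x_t$ and observes a fresh sample from $p_{a(x_t)}$. Her regret is
\[
R(T)=\sum_{t=1}^T\big(\OPT-u(x_t)\big).
\]

Contracts offered during learning need not lie in $\X$, and their full payments count toward the regret. As in \citet{bacchiocchi2024}, our exploratory payments exceed the benchmark cap by a factor $O(m)$. No polynomial bound is possible without some allowance of this kind (Proposition~\ref{prop:cap}).

\subsection{Model Assumptions}

For $j=1,\dots,m$, let $q_j(c_a)=\sum_{\omega\ge j}p_a(\omega)$ be the $j$th tail probability of action $a$. We extend $q_j$ to $[0,\infty)$ by linear interpolation, keeping it constant beyond $c_n$.

\begin{assumption}[FOSD]\label{as:fosd}
Each $q_j$ is nondecreasing.
\end{assumption}

\begin{assumption}[CDFP]\label{as:cdfp}
Each $q_j$ is concave.
\end{assumption}

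These are the assumptions of \citet{chen2024}. Under FOSD, actions of equal cost have equal distributions, which is why we took the costs to be distinct. We do not assume any lower bound on the positive costs or on the probabilities.

Let $p(c)$ be the distribution with tails $q_j(c)$, and define
\begin{equation}\label{eq:V}
V(c,x)=\ip{p(c)}{x}-c=x(0)+\sum_{j=1}^m q_j(c)\big(x(j)-x(j-1)\big)-c .
\end{equation}
An interpolated cost is never better for the agent than his best action. So his utility is $U(x)=\max_{c\ge0}V(c,x)$, and $U(x)\ge V(0,x)\ge0$. In particular, the cost of a response is at most the largest payment. The welfare at cost $c$ is $W(c)=V(c,v)$. If the response to $x$ has cost $c$, then
\begin{equation}\label{eq:welfare}
u(x)=W(c)-U(x).
\end{equation}

\section{Integrate, Cut and Commit (ICC) Algorithm}

Algorithm~\ref{alg} takes an accuracy $\eps\in(0,1/12]$ and a confidence level $\delta\in(0,1)$. It has three stages: (i) estimating the tail functions at costs above $\eps^4$, (ii) searching for contracts by cutting planes, and (iii) repairing the best contract found and committing to it. Assumptions~\ref{as:fosd} and~\ref{as:cdfp} are in force throughout Sections~3 and~4. All proofs are in the appendix.

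\begin{algorithm}[ht]
\caption{ICC Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps,\delta,v$
\STATE \textbf{Estimation by integration:}
\STATE Offer $y_ih_j$ for $n_1$ rounds, for each $0\le j\le m$ and $0\le i<I+L$
\STATE Compute $\hat q_j$ and $\hat V$ from \eqref{eq:est}, and the target costs $\G$ from Lemma~\ref{lem:grid}
\STATE \textbf{Cutting-plane search:}
\FOR{$c\in\G$}
\STATE $\K\leftarrow\X$
\FOR{$J$ iterations, or until $\K$ has zero volume}
\STATE Apply the first applicable rule among (C1)--(C3) to the centroid of $\K$
\ENDFOR
\ENDFOR
\STATE \textbf{Commitment:}
\STATE Let $(c,x)$ maximize $\hat u(c,x)$ among the accepted pairs
\STATE Test $(1-\eps)x+\eps v$ and $\eps v$, and commit to the empirically better contract $\hat x$
\end{algorithmic}
\end{algorithm}

\subsection{Estimation by Integration}

The first stage uses a monotone baseline contract $h_0$ and $m$ perturbations of it:
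\[
h_0(\omega)=\omega/m,\qquad h_j(\omega)=h_0(\omega)+\mathbf 1\{\omega\ge j\},\quad j=1,\dots,m .
\]
Let $\tau_j(c)=\ip{p(c)}{h_j}$. Then $\tau_0=\frac1m\sum_jq_j$ and $\tau_j=\tau_0+q_j$. These functions are concave and nondecreasing, with values in $[0,2]$.

The function $y\mapsto U(yh_j)=\max_{c\ge0}\{y\tau_j(c)-c\}$ is convex and vanishes at $0$. The observable mean $r_j(y)=\ip{p_{a(yh_j)}}{h_j}$ is a subgradient of it. Hence $r_j$ is nondecreasing, and
\begin{equation}\label{eq:envelope}
g_j(y):=\frac{U(yh_j)}{y}=\frac1y\int_0^yr_j(s)\,ds .
\end{equation}
We estimate this average and recover $\tau_j$ as the lower envelope of the lines $c\mapsto g_j(y)+c/y$.

Set $Y=4m$, $\eta=\eps^2/(16m)$ and $y_i=Y(1-\eta)^i$. Let $I$ be the first index with $y_I\le\eps^4/2$, and let
\[
L=\Big\lceil\frac1\eta\log\frac1\eta\Big\rceil,\qquad n_1=\Big\lceil\frac2\eta\log\frac{6(m+1)(I+1)}{\delta}\Big\rceil .
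\]
Let $\hat r_{j,i}$ be the average of $h_j(\omega)$ over the $n_1$ outcomes observed under $y_ih_j$. Define
\begin{equation}\label{eq:est}
\hat g_{j,i}=\sum_{l=0}^{L-1}\eta(1-\eta)^l\,\hat r_{j,i+l},\qquad
\hat\tau_j(c)=\min_{0\le i\le I}\Big\{\hat g_{j,i}+\frac{c}{y_i}\Big\},\qquad
\hat q_j=\hat\tau_j-\hat\tau_0 .
\end{equation}
Let $\hat V$ be given by \eqref{eq:V} with $\hat q_j$ in place of $q_j$. Writing $E(c)=\sum_{j=1}^m|\hat q_j(c)-q_j(c)|$, we have
\begin{equation}\label{eq:Verr}
|\hat V(c,x)-V(c,x)|\le E(c)\qquad\text{for all }x\in\X .
\end{equation}
The estimate is accurate up to a cost $c^\circ$. Beyond $c^\circ$, its error grows more slowly than the agent's utility falls.

\begin{lemma}\label{lem:est}
There is a deterministic number $c^\circ\ge\eps^4$ with the following properties.
\begin{itemize}
\item[(i)] $V(c,x)\le V(c^\circ,x)-\frac34(c-c^\circ)$ for all $c\ge c^\circ$ and $x\in\X$.
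\item[(ii)] With probability at least $1-\delta/3$, $E(c)\le\eps^2+\frac14(c-c^\circ)_+$ for all $c\in[\eps^4,1]$.
\end{itemize}
\end{lemma}

The algorithm does not need to know $c^\circ$. By (i), the response to any $x\in\X$ costs at most $\min\{1,c^\circ\}$. On the event in (ii), the two parts together give
\begin{equation}\label{eq:upper}
\hat V(c,x)\le U(x)+\eps^2\qquad\text{for all }c\in[\eps^4,1],\ x\in\X .
\end{equation}
Concavity also lets us restrict the search to about $m/\eps$ target costs.

\begin{lemma}\label{lem:grid}
One can compute a set $\G\subset[\eps^4,1]$ of size $O((m+\log(1/\eps))/\eps)$ that contains both endpoints and has the following property. If $c_-<c_+$ are consecutive in $\G$ and $c=\mu c_-+(1-\mu)c_+$ with $\mu\in[0,1]$, then
\[
\sum_{j=1}^m\big|\hat q_j(c)-\mu\hat q_j(c_-)-(1-\mu)\hat q_j(c_+)\big|\le\eps^2,\qquad
\sum_{j=1}^m\big|\hat q_j(c)-\hat q_j(c_\pm)\big|\le\eps .
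\]
\end{lemma}

\subsection{Cutting-Plane Search}

For each $c\in\G$, we look for the cheapest contract under which $c$ is nearly a best response. Deviations to costs above $\eps^4$ are checked with $\hat V$. To check deviations to smaller costs, we offer a scaled-down copy of the contract, under which only very cheap actions are worthwhile. Set
\[
J=\Big\lceil3(m+1)\log\frac3{\eps^2}\Big\rceil,\qquad
\Lambda=\log\frac{6(m+1)J|\G|}{\delta},\qquad
n_2=\Big\lceil\frac{2(m+1)\Lambda}{\eps^3}\Big\rceil .
\]
The centroid $x$ of the current polytope $\K$ is processed as follows.
\begin{itemize}
\item[(C1)] If $\hat V(c',x)>\hat V(c,x)+8\eps^2$ for some $c'\in[\eps^4,1]$, intersect $\K$ with
\[
\{x':\hat V(c',x')\le\hat V(c,x')+8\eps^2\}.
\]
\item[(C2)] Otherwise, offer $\eps^2x$ for $n_2$ rounds and let $\hat\pi$ be the empirical outcome distribution. If $(1-\eps/2)\ip{\hat\pi}{x}>\hat V(c,x)+8\eps^2$, intersect $\K$ with
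\[
\{x':(1-\eps/2)\ip{\hat\pi}{x'}\le\hat V(c,x')+8\eps^2\}.
\]
\item[(C3)] If neither cut is made, \textit{accept} the pair $(c,x)$ and intersect $\K$ with $\{x':\hat V(c,x')\le\hat V(c,x)\}$.
\end{itemize}
The sample size $n_2$ is too small for additive accuracy $\eps^2$, but it gives the following relative guarantee.

\begin{lemma}\label{lem:rel}
With probability at least $1-\delta/3$, every empirical distribution $\hat\pi$ formed in (C2) satisfies
\[
|\ip{\hat\pi-p_b}{x'}|\le\frac\eps2\ip{p_b}{x'}+\eps^2\qquad\text{for all }x'\in\X,
\]
where $b=a(\eps^2x)$ is the action that generated it.
\end{lemma}

\subsection{Commitment}

The predicted utility of a pair is $\hat u(c,x)=\hat V(c,v)-\hat V(c,x)$. The algorithm takes the accepted pair with the largest prediction and forms $x^+=(1-\eps)x+\eps v$. It offers each of $x^+$ and $\eps v$ for $n_3=\lceil2\eps^{-2}\log(12/\delta)\rceil$ rounds, and lets $\hat x$ be the one with the larger average realized utility. If no pair was accepted, it sets $\hat x=\eps v$. It offers $\hat x$ in all remaining rounds.

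\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:fosd} and~\ref{as:cdfp} hold. The ICC algorithm offers no payment above $8m$, and it commits to a contract $\hat x\in\X$ after
\[
T_0=O\Big(\frac{m^3}{\eps^4}\log^3\frac{m}{\eps\delta}\Big)
\]
rounds. With probability at least $1-\delta$, we have $u(\hat x)\ge\OPT-24\eps$.

Given $T\ge2$, take $\delta=1/T$ and $\eps=(m^4\log^3T/T)^{1/5}$, and offer the zero contract throughout if $\eps>1/12$. Then
\[
\mathbb E[R(T)]=O\big((mT)^{4/5}\log^{3/5}T\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for every randomized algorithm, even one that may offer and output arbitrary contracts in $\R_+^{m+1}$.
\begin{itemize}
\item[(i)] Let $\eps\le1/C$ and $m\ge C\log(1/\eps)$. If the algorithm uses at most $\eps^{-4}/(C\log^4(1/\eps))$ rounds, then on some instance its output is $\eps$-optimal with probability at most $1/2$.
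\item[(ii)] Let $T\ge C$ and $m\ge C\log T$. Then on some instance $\mathbb E[R(T)]\ge T^{4/5}/(C\log^{6/5}T)$.
\end{itemize}
These instances satisfy Assumptions~\ref{as:fosd} and~\ref{as:cdfp}. They have $v=(0,1,\dots,1)$ and $p_0=e_0$, and ties are broken in favor of the principal.
\end{theorem}

\begin{remark}
Taking $m$ logarithmic in Theorem~\ref{thm:lower} rules out $2^{o(m)}\eps^{-\kappa}$ rounds for any $\kappa<4$, and regret $2^{o(m)}T^{\kappa}$ for any $\kappa<4/5$. This is the sense in which Theorem~\ref{thm:upper} is optimal. We do not claim that its powers of $m$ are optimal. For a fixed small $m$, better exponents are possible \citep{ai2026}.
\end{remark}

\begin{remark}
For the benchmark $[0,H]^{m+1}$ with $H\ge1$, divide rewards, costs and payments by $H$. Theorem~\ref{thm:upper} then gives an $\eps$-optimal contract in $\tilde O(m^3H^4/\eps^4)$ rounds.
\end{remark}

\section{Regret Analysis}

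Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem:est}(ii) and~\ref{lem:rel} hold and that both averages in the commitment stage are within $\eps$ of their means. By Hoeffding's inequality, each average fails with probability at most $\delta/6$. So $\mathbb P(\mathcal E)\ge1-\delta$.

Let $\hat u^\star$ be the largest of $u(\eps v)$ and the values $\hat u(c,x)$ over the accepted pairs. For $T\ge T_0$, we can write
\begin{equation}\label{eq:decomp}
R(T)=\underbrace{\sum_{t=1}^{T_0}\big(\OPT-u(x_t)\big)}_{\text{Term I}}
+\underbrace{(T-T_0)(\OPT-\hat u^\star)}_{\text{Term II}}
+\underbrace{(T-T_0)(\hat u^\star-u(\hat x))}_{\text{Term III}} .
\end{equation}
Term I is the price of exploration. Term II measures how much the search misses. Term III is the difference between predicted and actual utility.

\subsection{Regret of Term I}

Let $\ell=\log(m/(\eps\delta))$. The first stage takes $(m+1)(I+L)n_1=O(m^3\eps^{-4}\ell^2)$ rounds. The second takes at most $|\G|Jn_2=O(m^3\eps^{-4}\ell^3)$ rounds, and the third takes at most $2n_3$. This gives the stated bound on $T_0$. No payment exceeds $2Y=8m$, so Term I is at most $(8m+1)T_0$.

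\subsection{Regret of Term II}

Consider a contract in $\X$ whose response costs at least $\eps^4$. For one of the two neighboring target costs, a small box around this contract survives every cut of type (C1) or (C2). A volume argument then forces the acceptance of a pair whose prediction is nearly as good. If the response costs less than $\eps^4$, the linear contract $\eps v$ is already nearly as good.

\begin{lemma}\label{lem:cheap}
If $c\le\eps^4$, then $u(\eps v)\ge W(c)-2\eps$.
\end{lemma}

\begin{proposition}\label{prop:complete}
On $\mathcal E$, we have $\hat u^\star\ge\OPT-3\eps$.
\end{proposition}

\subsection{Regret of Term III}

Under an accepted contract, the agent may still gain an $\eps$ fraction of his utility by deviating to a cheap action. This gain can be much larger than $\eps^2$, so the repaired contract $x^+$ may fail. We show that it can fail only if the welfare of the cheap action is almost as large as the predicted utility. In that case Lemma~\ref{lem:cheap} applies, and $\eps v$ achieves the prediction.

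\begin{proposition}\label{prop:sound}
On $\mathcal E$, we have $u(\hat x)\ge\hat u^\star-21\eps$.
\end{proposition}

Theorem~\ref{thm:upper} follows by combining the three bounds.

\section{Lower Bounds}

\subsection{The Instances}

Fix an integer $k\ge2$ and a number $0<\Delta\le10^{-8}/k^2$. We take $m=2k+1$ and $v=(0,1,\dots,1)$. For larger $m$, we append outcomes of probability zero. Define
\[
A=\frac1{2k}\sum_{\omega=1}^{2k}e_\omega+e_{2k+1}-2e_0,\qquad B=e_{2k+1}-e_0,\qquad Z_i=e_{2i}-e_{2i-1},\quad i=1,\dots,k,
\]
and
\[
w=32\Delta^2,\qquad d=2000kw,\qquad\lambda=32w/d^2,\qquad\psi(s)=\lambda\,\mathrm{dist}(s,[0,\Delta])^2 .
\]
The action with \textit{position} $s\in\R$ and \textit{pattern} $\rho\in\R^k$ has
\[
\text{distribution}\quad e_0+\big(\tfrac14+s\big)A+\big(\tfrac14-\psi(s)\big)B+w\sum_{i=1}^k\rho_iZ_i,\qquad\text{cost}\quad\tfrac18-2\Delta+\tfrac s2 .
\]
Let $\rho^1,\dots,\rho^{2k}$ be the signed standard basis vectors of $\R^k$. The reference instance $\I_0$ contains the null action, with distribution $e_0$ and cost $0$. For each $l=1,\dots,2k$, it also contains three \textit{decoys} with pattern $\rho^l$, at the positions
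\[
-ld\quad\text{(low)},\qquad\Delta+ld\quad\text{(middle)},\qquad\Delta+(2k+1+l)d\quad\text{(high)}.
\]
For $\theta\in\{\pm1\}^k$, the instance $\I_\theta$ adds one \textit{planted} action. It has position $s^\star=\Delta+(2k+1)d$ and pattern $2\theta/k$, and its cost is increased by $w/2$. Ties are broken in favor of the principal, and then in favor of the lower cost. So $\I_\theta$ and $\I_0$ respond identically whenever the planted action is not a best response.

All positions are within $5kd$ of $[0,\Delta]$. On that range, our choice of parameters gives
\begin{equation}\label{eq:sizes}
w\le5kd\le\Delta/100,\qquad0\le\psi\le0.4kd\le\Delta/100,\qquad|\psi'|\le1/4 .
\end{equation}
The curvature of $\psi$ is large enough to absorb the patterns.

\begin{lemma}\label{lem:valid}
Every $\I_\theta$ is a valid instance and satisfies Assumptions~\ref{as:fosd} and~\ref{as:cdfp}.
\end{lemma}

\subsection{The Price of Information}

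For a contract $x$, let $\alpha=\ip Ax-\frac12$, $\beta=\ip Bx$ and $z=(\ip{Z_i}x)_{i=1}^k$. Define
\[
\phi(s)=x(0)+2\Delta+\big(\tfrac14+s\big)\alpha+\big(\tfrac14-\psi(s)\big)\beta .
\]
The agent's utilities are
\begin{equation}\label{eq:agent}
x(0)\ \ \text{(null)},\qquad\phi(s)+w\ip\rho z\ \ \text{(decoy)},\qquad\phi(s^\star)+\frac{2w}k\ip\theta z-\frac w2\ \ \text{(planted)}.
\end{equation}
We call $x$ \textit{costly} if $\alpha\ge0$ and $\beta\ge1/(256k^2)$. This notion does not depend on $\theta$. We also define the set of contracts that are correlated with $\theta$:
\[
\C_\theta=\Big\{x\in\R_+^{m+1}:\ip\theta z>\frac k2\|z\|_\infty\Big\}.
\]

\begin{lemma}\label{lem:utility}
In $\I_\theta$, the following hold for every $x\in\R_+^{m+1}$.
\begin{itemize}
\item[(i)] $u(x)\le\OPT$.
\item[(ii)] If the response to $x$ is not the planted action, then $u(x)\le\OPT-\Delta$.
\item[(iii)] If $x$ is costly, then $u(x)\le\OPT-\Delta-1/(1280k^2)$.
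\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:hidden}
Suppose that $x\notin\C_\theta$ and that the planted action is a best response to $x$ in $\I_\theta$. Then $x$ is costly. Moreover, the outcome distribution $p$ of $x$ in $\I_0$ and the planted distribution $p^\star$ satisfy
\[
\mathrm{KL}(p\,\|\,p^\star)\le D:=10^{12}k^4\Delta^4 .
\]
\end{lemma}

By these two lemmas, every contract outside $\C_\theta$ loses at least $\Delta$. Reaching $\C_\theta$ takes many costly offers.

\begin{proposition}\label{prop:info}
Let $N=\lfloor1/(8D)\rfloor$, and consider an algorithm that makes at most $\frac14e^{k/8}$ offers. Let $\mathcal F_\theta$ be the event that some offer lies in $\C_\theta$ and is preceded by at most $N$ costly offers. Then, for some $\theta$, the probability of $\mathcal F_\theta$ in $\I_\theta$ is at most $1/2$.
\end{proposition}

Up to powers of $k$, an algorithm must therefore either lose $\Delta$ in every round or pay $\Delta^{-4}$ for information. Balancing the two gives Theorem~\ref{thm:lower}.

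\subsection{The Need for Larger Exploratory Payments}

A simpler construction shows that any algorithm with polynomially many rounds must use payments of order at least $\sqrt{m/\log m}$.

\begin{proposition}\label{prop:cap}
Let $m=2k+1$ and $1\le Q\le k/40$. Suppose that an algorithm uses $N$ rounds, and that its offers and output lie in $[0,Q]^{m+1}$. Then, on some instance satisfying Assumptions~\ref{as:fosd} and~\ref{as:cdfp}, its output is $0.01$-optimal with probability at most $(N+1)\exp(-k/(3200Q^2))$.
\end{proposition}

\section{Conclusion}

We determined the optimal exponents for learning bounded contracts under stochastic dominance and diminishing returns. With a polynomial dependence on the number of outcomes, the number of rounds scales as $\eps^{-4}$ and the regret as $T^{4/5}$. An algorithm that explores and then commits attains both rates, and interleaving the two phases cannot improve the exponent. The optimal power of $m$ remains open, as does the case in which a new agent is drawn from a population in each round.

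\begin{thebibliography}{99}

\bibitem[Ai et~al.(2026)]{ai2026}
R.~Ai, D.~Simchi-Levi, and H.~Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

\bibitem[Bacchiocchi et~al.(2024)]{bacchiocchi2024}
F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Learning optimal contracts: How to exploit small action spaces. In \textit{ICLR}, 2024.

\bibitem[Bacchiocchi et~al.(2025)]{bacchiocchi2025}
F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond. arXiv:2503.01701, 2025.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2024)]{chen2024}
Y.~Chen, Z.~Chen, X.~Deng, and Z.~Huang. Are bounded contracts learnable and approximately optimal? In \textit{EC}, 2024. arXiv:2402.14486.

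\bibitem[D\"utting et~al.(2021)]{dutting2021}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. The complexity of contracts. \textit{SIAM Journal on Computing}, 50(1), 2021.

\bibitem[D\"utting et~al.(2026)]{dutting2026}
P.~D\"utting, M.~Feldman, and I.~Talgam-Cohen. An introduction to contract theory for computer scientists. arXiv:2610.17336, 2026.

\bibitem[Grossman and Hart(1983)]{grossman1983}
S.~J. Grossman and O.~D. Hart. An analysis of the principal-agent problem. \textit{Econometrica}, 51(1), 1983.

\bibitem[Gr\"unbaum(1960)]{grunbaum1960}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \textit{Pacific Journal of Mathematics}, 10(4), 1960.

\bibitem[Ho et~al.(2016)]{ho2016}
C.-J. Ho, A.~Slivkins, and J.~W. Vaughan. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. \textit{Journal of Artificial Intelligence Research}, 55, 2016.

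\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \textit{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Levin(1965)]{levin1965}
A.~Yu. Levin. On an algorithm for the minimization of convex functions. \textit{Soviet Mathematics Doklady}, 6, 1965.

\bibitem[Milgrom and Segal(2002)]{milgrom2002}
P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \textit{Econometrica}, 70(2), 2002.

\bibitem[Newman(1965)]{newman1965}
D.~J. Newman. Location of the maximum on unimodal surfaces. \textit{Journal of the ACM}, 12(3), 1965.

\bibitem[Rogerson(1985)]{rogerson1985}
W.~P. Rogerson. The first-order approach to principal-agent problems. \textit{Econometrica}, 53(6), 1985.

\bibitem[Zhu et~al.(2023)]{zhu2023}
B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao, and M.~I. Jordan. The sample complexity of online contract design. In \textit{EC}, 2023.

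\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Preliminaries}

We rely on the following standard results.

\begin{theorem}[Hoeffding and Bernstein; see \citealp{boucheron2013}]\label{thm:conc}
If $S$ is a sum of independent random variables with ranges of lengths $l_i$, then $\mathbb P(S-\mathbb ES\ge s)\le\exp(-2s^2/\sum_il_i^2)$ for $s>0$. If $\bar p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $|\bar p-p|\le\sqrt{2p\Lambda/n}+\Lambda/n$ with probability at least $1-2e^{-\Lambda}$.
\end{theorem}

\begin{theorem}[\citealp{grunbaum1960}]\label{thm:grunbaum}
A closed halfspace that does not contain the centroid of a convex body in its interior contains at most a $1-1/e$ fraction of the volume of the body.
\end{theorem}

We also use three facts about relative entropy \citep[Chapters 14 and 15]{lattimore2020}. First, $\mathrm{KL}(p\|p')\le\sum_\omega(p(\omega)-p'(\omega))^2/p'(\omega)$. Second, total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality). Third, the relative entropy between the transcripts of an algorithm in two environments equals the expected sum of the per-round relative entropies of the observations (the chain rule).

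\subsection{Proof of Lemma~\ref{lem:est}}

\begin{proof}
Let $\bar c$ be the largest maximizer of $Y\tau_0(c)-c$ over $c\ge0$, and let $c^\circ=\max\{\bar c,\eps^4\}$.

(i) The concave function $Y\tau_0(c)-c$ is nonincreasing on $[\bar c,\infty)$. So, for $c\ge c^\circ$,
\[
\sum_{j=1}^m|q_j(c)-q_j(c^\circ)|=m\big(\tau_0(c)-\tau_0(c^\circ)\big)\le\frac mY(c-c^\circ)=\frac{c-c^\circ}4 .
\]
The claim follows from \eqref{eq:V}, since $|x(j)-x(j-1)|\le1$ on $\X$.

(ii) We first bound the error of $\hat g_{j,i}$. By \eqref{eq:envelope},
\[
g_j(y_i)=\sum_{l\ge0}\eta(1-\eta)^l\,\bar r_l,
\]
where $\bar r_l$ is the average of $r_j$ over $[y_{i+l+1},y_{i+l}]$. Since $r_j$ is nondecreasing,
\[
0\le r_j(y_{i+l})-\bar r_l\le r_j(y_{i+l})-r_j(y_{i+l+1}).
\]
The right sides sum to at most $2$. So replacing each $\bar r_l$ by $r_j(y_{i+l})$ raises the series by at most $2\eta$. Dropping the terms with $l\ge L$ then lowers it by at most $2(1-\eta)^L\le2\eta$. Hence $|\mathbb E\hat g_{j,i}-g_j(y_i)|\le2\eta$.

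The offers in this stage are fixed in advance. So $\hat g_{j,i}$ is a sum of independent terms, and their squared ranges add up to at most $4\eta/n_1$. By Theorem~\ref{thm:conc}, it deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta n_1/2}$. By a union bound, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:gerr}
|\hat g_{j,i}-g_j(y_i)|\le3\eta\qquad\text{for all }0\le j\le m,\ 0\le i\le I .
\end{equation}

Assume \eqref{eq:gerr}, and fix $j$ and $c\in[\eps^4,1]$. For every $y>0$ we have $g_j(y)+c/y\ge\tau_j(c)$. Therefore $\hat\tau_j(c)\ge\tau_j(c)-3\eta$.

For the other direction, we claim that some $y\in[\eps^4/2,Y]$ satisfies
\begin{equation}\label{eq:dual}
g_j(y)+c/y\le\tau_j(c)+(c-\bar c)_+/Y .
\end{equation}
Let $\sigma$ be the left derivative of $\tau_j$ at $c$. By concavity, $\sigma\le2/c\le2/\eps^4$.
\begin{itemize}
\item If $\sigma\ge1/Y$, take $y=1/\sigma$. Then $c$ maximizes $c'\mapsto y\tau_j(c')-c'$, so the left side of \eqref{eq:dual} equals $\tau_j(c)$.
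\item If $\sigma<1/Y$, take $y=Y$, and let $c'$ be the largest maximizer of $Y\tau_j(c')-c'$. Then $c'\le c$. Also $c'\ge\bar c$, because $\tau_j-\tau_0$ is nondecreasing. The left side of \eqref{eq:dual} equals $\tau_j(c')+(c-c')/Y$, which is at most the right side.
\end{itemize}

Choose $i\le I$ with $(1-\eta)y_i<y\le y_i$. Then $c/y_i\le c/y$, and
\[
g_j(y_i)\le\frac{U(yh_j)+2(y_i-y)}{y_i}\le g_j(y)+2\eta .
\]
Together with \eqref{eq:gerr} and \eqref{eq:dual}, this gives
\[
-3\eta\le\hat\tau_j(c)-\tau_j(c)\le5\eta+(c-\bar c)_+/Y .
\]
The same bounds hold for $j=0$. Subtracting and summing over $j$, we get
\[
E(c)\le8m\eta+\frac{(c-\bar c)_+}4\le\frac{\eps^2}2+\frac{\eps^4}4+\frac{(c-c^\circ)_+}4\le\eps^2+\frac{(c-c^\circ)_+}4 .\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:grid}, \ref{lem:rel} and \ref{lem:cheap}}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Each $\hat\tau_j$ is concave, increasing and piecewise linear, with slopes in $[1/Y,1/y_I]$. Note that $y_I\ge\eps^4/4$. Let $S=m\hat\tau_0+\sum_{j=1}^m\hat\tau_j$. On $[\eps^4,1]$, this function has values in $[0,4m]$ and slopes in $[1/2,8m/\eps^4]$.

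Let $\G$ consist of the two endpoints, the points where $S$ is a multiple of $\eps$, and one maximizer of $S(c)-\sigma c$ over $[\eps^4,1]$ for each integer power $\sigma$ of $1+\eps$ in $[1/2,8m/\eps^4]$. This set has the stated size.

Between consecutive points of $\G$, the function $S$ increases by at most $\eps$. Also, no power of $1+\eps$ lies strictly between its smallest slope $\sigma_{\min}$ and its largest slope $\sigma_{\max}$ there, so $\sigma_{\max}\le(1+\eps)\sigma_{\min}$. Hence $S$ exceeds its chord by at most
\[
(\sigma_{\max}-\sigma_{\min})(c_+-c_-)\le\eps\big(S(c_+)-S(c_-)\big)\le\eps^2 .
\]
Each $\hat\tau_j$ lies above its own chord. The distance of $\hat q_j=\hat\tau_j-\hat\tau_0$ from its chord is at most the sum of the corresponding distances for $\hat\tau_j$ and $\hat\tau_0$. Summing over $j$ gives the distance for $S$, which proves the first inequality. In the same way, monotonicity of the $\hat\tau_j$ gives $\sum_j|\hat q_j(c)-\hat q_j(c_\pm)|\le|S(c)-S(c_\pm)|\le\eps$.
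\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
Condition on the first stage, which fixes $\G$. Given the past, each batch in (C2) consists of $n_2$ independent samples from $p_b$. By Theorem~\ref{thm:conc} and the AM--GM inequality, for each $\omega$ we have, with probability at least $1-2e^{-\Lambda}$,
\[
|\hat\pi(\omega)-p_b(\omega)|\le\frac\eps2p_b(\omega)+\frac{2\Lambda}{\eps n_2}\le\frac\eps2p_b(\omega)+\frac{\eps^2}{m+1}.
\]
Take a union bound over the $m+1$ outcomes and the at most $J|\G|$ batches. Then multiply by $x'(\omega)\in[0,1]$ and sum over $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
Let $a=a(\eps v)$. Then $\eps\ip{p_a}v\ge U(\eps v)\ge\eps\ip{p(c)}v-c$, so $\ip{p_a}v\ge W(c)-\eps^3$. Hence $u(\eps v)=(1-\eps)\ip{p_a}v\ge W(c)-2\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:complete}}

\begin{proof}
Fix any $x^\star\in\X$, and let $c^\star\le\min\{1,c^\circ\}$ be the cost of its response. It suffices to show that $\hat u^\star\ge u(x^\star)-3\eps$. If $c^\star<\eps^4$, then $u(x^\star)\le W(c^\star)\le u(\eps v)+2\eps$ by \eqref{eq:welfare} and Lemma~\ref{lem:cheap}. So assume $c^\star\ge\eps^4$, in which case $E(c^\star)\le\eps^2$.

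\textit{Choice of the target.} Write $c^\star=\mu c_-+(1-\mu)c_+$ for consecutive $c_-,c_+\in\G$. By Lemma~\ref{lem:grid} and \eqref{eq:Verr},
\[
\mu\hat V(c_-,x^\star)+(1-\mu)\hat V(c_+,x^\star)\ge\hat V(c^\star,x^\star)-\eps^2\ge U(x^\star)-2\eps^2 .
\]
The two numbers $U(x^\star)+\eps^2-\hat V(c_\pm,x^\star)$ are nonnegative by \eqref{eq:upper}, and their weighted average is at most $3\eps^2$. Let $c$ be an endpoint with weight at least $1/2$. Then $\hat V(c,x^\star)\ge U(x^\star)-5\eps^2$.

\textit{A box that survives the constraints.} Let $\mathcal N=\{x'\in\X:\|x'-x^\star\|_\infty\le\eps^2/3\}$. In the sup norm, $U$ is $1$-Lipschitz, and $\hat V(c,\cdot)$ has Lipschitz constant at most $1+2E(c)\le2$. Hence
\[
U(x')\le\hat V(c,x')+6\eps^2\qquad\text{for all }x'\in\mathcal N .
\]
Consider the search for the target $c$. By \eqref{eq:upper}, every $x'\in\mathcal N$ satisfies every cut of type (C1). In a cut of type (C2), the action $b$ responds to payments of at most $\eps^2$, so $c_b\le\eps^2$. By Lemma~\ref{lem:rel},
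\[
(1-\eps/2)\ip{\hat\pi}{x'}\le\ip{p_b}{x'}+\eps^2\le U(x')+2\eps^2\le\hat V(c,x')+8\eps^2 .
\]
So $x'$ satisfies these cuts as well.

\textit{The volume argument.} Each cut either excludes the centroid or is a halfspace with the centroid on its boundary. (The normal vector in (C3) is nonzero, because its entries sum to one.) By Theorem~\ref{thm:grunbaum}, the final polytope has volume at most
\[
(1-1/e)^J<e^{-J/3}\le(\eps^2/3)^{m+1}\le\mathrm{vol}(\mathcal N).
\]
So some $x'\in\mathcal N$ is removed, necessarily by (C3). The pair $(c,x)$ accepted in that step has $\hat V(c,x)<\hat V(c,x')$. Therefore
\[
\hat u(c,x)\ge\hat u(c,x')\stackrel{(i)}{\ge}\hat u(c,x^\star)-\eps^2\stackrel{(ii)}{\ge}\hat u(c^\star,x^\star)-2\eps-\eps^2\stackrel{(iii)}{\ge}u(x^\star)-2\eps-3\eps^2 .
\]
Step $(i)$ is the Lipschitz bound. Step $(ii)$ uses the second inequality of Lemma~\ref{lem:grid}: the cost cancels in $\hat u$, and the increments of $v-x^\star$ are at most $2$ in absolute value. Step $(iii)$ uses \eqref{eq:Verr} at $v$ and at $x^\star$. Since $3\eps^2\le\eps$, the claim follows.
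\end{proof}

\subsection{Proof of Proposition~\ref{prop:sound}}

\begin{proof}
If no pair is accepted, then $u(\hat x)=\hat u^\star$. Otherwise, let $(c,x)$ be the selected pair. The final test loses at most $2\eps$, so it suffices to prove
\begin{equation}\label{eq:goal}
\max\{u(x^+),u(\eps v)\}\ge\hat u(c,x)-19\eps .
\end{equation}

\textit{The estimate at $c$ is accurate.} If $c>c^\circ$, then Lemma~\ref{lem:est} and \eqref{eq:Verr} give
\[
\hat V(c,x)\le V(c^\circ,x)+\eps^2-\tfrac12(c-c^\circ)\le\hat V(c^\circ,x)+2\eps^2-\tfrac12(c-c^\circ).
\]
No cut of type (C1) was made at $x$, so $c-c^\circ\le20\eps^2$. Thus $E(c)\le6\eps^2$ in all cases. The number $P=W(c)-V(c,x)$ therefore satisfies
\[
\hat u(c,x)-\eps\le\hat u(c,x)-12\eps^2\le P\le1 .
\]

Let $c'\le\min\{1,c^\circ\}$ be the cost of the response to $x^+\in\X$. Since $V(\cdot,x^+)=(1-\eps)V(\cdot,x)+\eps W(\cdot)$, the inequality $V(c',x^+)\ge V(c,x^+)$ reads
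\begin{equation}\label{eq:br}
(1-\eps)V(c',x)+\eps W(c')\ge V(c,x)+\eps P .
\end{equation}

\textit{Case 1: $c'\ge\eps^4$.} Since no cut of type (C1) was made,
\[
V(c',x)\le\hat V(c',x)+\eps^2\le\hat V(c,x)+9\eps^2\le V(c,x)+15\eps^2 .
\]
With \eqref{eq:br}, this gives $W(c')-V(c',x)\ge P-15\eps$. Hence
\[
u(x^+)=(1-\eps)\big(W(c')-V(c',x)\big)\ge P-16\eps .
\]

\textit{Case 2: $c'<\eps^4$.} Let $b=a(\eps^2x)$, and let $\hat\pi$ be the empirical distribution formed just before $(c,x)$ was accepted. From $\eps^2\ip{p_b}x\ge U(\eps^2x)\ge\eps^2\ip{p(c')}x-c'$, we get $V(c',x)\le\ip{p_b}x+\eps^2$. Therefore
\begin{align*}
(1-\eps)V(c',x)&\le(1-\eps/2)^2\ip{p_b}x+\eps^2
\stackrel{(i)}{\le}(1-\eps/2)\ip{\hat\pi}x+2\eps^2\\
&\stackrel{(ii)}{\le}\hat V(c,x)+10\eps^2\le V(c,x)+16\eps^2 .
\end{align*}
Step $(i)$ is Lemma~\ref{lem:rel}, and step $(ii)$ holds because no cut of type (C2) was made. With \eqref{eq:br}, this gives $W(c')\ge P-16\eps$. By Lemma~\ref{lem:cheap}, $u(\eps v)\ge P-18\eps$.

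In both cases, \eqref{eq:goal} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The bounds on $T_0$ and on the payments were shown in Section~4.1, and they hold surely. On $\mathcal E$, Propositions~\ref{prop:complete} and~\ref{prop:sound} give $u(\hat x)\ge\OPT-24\eps$. Outside $\mathcal E$, each round after commitment loses at most $2$. By \eqref{eq:decomp},
\[
\mathbb E[R(T)]\le O\Big(\frac{m^4}{\eps^4}\log^3\frac m{\eps\delta}\Big)+24\eps T+2\delta T .
\]
The first term also covers the case in which the horizon ends before commitment. If the stated choice of $\eps$ is at most $1/12$, then $\log(m/(\eps\delta))=O(\log T)$, and the right side is $O(\eps T)$. Otherwise, the zero contract has regret at most $T\le12\eps T$. Finally, $\eps T=(mT)^{4/5}\log^{3/5}T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}

\begin{proof}
The entries of $A$, $B$ and $Z_i$ sum to zero. By \eqref{eq:sizes}, every non-null action has positive cost, and its probabilities satisfy
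\begin{equation}\label{eq:probs}
p(0)\ge0.2,\qquad p(2k+1)\ge0.4,\qquad p(\omega)\ge\frac1{10k}\quad\text{for }1\le\omega\le2k .
\end{equation}
So the instance is valid.

Fix $1\le j\le2k+1$. The $j$th tail of $A$ is a number $A_j\in[1,2]$, that of $B$ is $1$, and that of $Z_i$ is $\mathbf 1\{j=2i\}$. Let
\[
F(s)=(\tfrac14+s)A_j+\tfrac14-\psi(s).
\]
This function is concave, and $3/4\le F'\le A_j+1/4\le3$ on the range of positions.

For this proof only, assign the position $s^\star+w$ to the planted action. Then every non-null action at position $s$ has cost $\frac18-2\Delta+\frac s2$, and its $j$th tail is within $4w$ of $F(s)$. Consecutive positions are at least $d/2$ apart. So the tail increases between them by at least $3d/8-8w>0$. The null action has tail zero, so Assumption~\ref{as:fosd} holds.

For Assumption~\ref{as:cdfp}, it suffices to check triples of consecutive actions. Consider three non-null actions whose middle position is $s$. The interval $[s-d/2,s+d/2]$ lies between the outer positions and avoids $[0,\Delta]$. So $F(s)$ exceeds the chord over this interval by $\lambda d^2/4=8w$. By concavity, it exceeds the chord through the outer positions by at least as much. Perturbing the three values by at most $4w$ each keeps the middle one on or above the chord.

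The remaining triple starts with the null action. The cheapest decoy has cost at most $1/8$ and tail at least $A_j/4+0.24$. So the first slope, with respect to cost, is at least $2A_j+1.9$. The second slope is at most $2(A_j+1/4+2w/d)\le2A_j+1$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:utility} and \ref{lem:hidden}}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
Let $u_0=5/8+2\Delta$. We have $\ip Av=2$, $\ip Bv=1$ and $\ip{Z_i}v=0$. So a decoy at position $s$ has welfare $u_0+\frac32s-\psi(s)$. By \eqref{eq:sizes}, the planted action has welfare
\[
W^\star=u_0+\tfrac32s^\star-\psi(s^\star)-w/2\ge u_0+\Delta,
\]
and every action has welfare at most $u_0+2\Delta$. For any contract $x$, some low decoy has $\ip\rho z\ge0$. Writing $s_0<0$ for its position, \eqref{eq:welfare} and \eqref{eq:agent} give
\begin{equation}\label{eq:rent}
u(x)\le u_0+2\Delta-\phi(s_0).
\end{equation}

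\textit{Any response other than the planted action gives $u(x)\le u_0$.} For the null action and the low decoys, the welfare is already at most $u_0$. Suppose that the response is a middle or high decoy at position $s$. The low decoy with the same pattern has a position $s'\le s-\Delta$, and $\phi(s)\ge\phi(s')$. This means
\[
(s-s')\alpha\ge(\psi(s)-\psi(s'))\beta\ge-\Delta|\beta|/100,
\]
so $\alpha\ge-|\beta|/100$. It follows that
\[
\phi(s_0)\ge2\Delta+x(0)-|\beta|/400+\big(\tfrac14-\psi(s_0)\big)\beta .
\]
The right side is at least $2\Delta$ if $\beta\ge0$. The same is true if $\beta<0$, because then $x(0)\ge|\beta|$. So \eqref{eq:rent} gives $u(x)\le u_0$.

\textit{The optimum is $W^\star$.} If the response is the planted action, then $u(x)\le W^\star$ by \eqref{eq:welfare}. So $u\le W^\star$ on all of $\R_+^{m+1}$.

Say that $\theta$ \textit{selects} outcome $2i$ if $\theta_i=1$, and outcome $2i-1$ otherwise. For $\xi\in[0,9\Delta]$, consider the contract in $\X$ that pays $1-2\xi$ on the selected outcomes and nothing elsewhere. It has $\alpha=-\xi$, $\beta=0$ and $z=(1-2\xi)\theta$. By \eqref{eq:agent}, the planted action beats every decoy by at least
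\[
w(1-2\xi)-w/2-1.02\Delta\xi\ge0.4w-10\Delta^2>0 .
\]
Its utility for the agent is $2\Delta-(\frac14+s^\star)\xi+2w(1-2\xi)-w/2$. This is affine in $\xi$, positive at $0$ and negative at $9\Delta$. As $\xi$ increases to the root, the planted action remains the unique best response and the agent's utility tends to zero. Hence $\OPT=W^\star$, which proves (i) and (ii).

Finally, a costly contract has $\phi(s_0)\ge2\Delta+\beta/5$. So \eqref{eq:rent} gives $u(x)\le u_0-1/(1280k^2)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Choose $l$ with $\ip{\rho^l}z=\|z\|_\infty$. Let $s_-<s^\star<s_+$ be the positions of the middle and high decoys with pattern $\rho^l$. Since $x\notin\C_\theta$, we have $\frac2k\ip\theta z\le\|z\|_\infty$. The planted action is a best response, so \eqref{eq:agent} gives
\[
\phi(s^\star)\ge\max\{\phi(s_-),\phi(s_+)\}+w/2 .
\]
On $[\Delta,\infty)$, the function $\phi$ is a quadratic with leading coefficient $-\lambda\beta$. Comparing $\phi(s^\star)$ with the chord through $s_-$ and $s_+$ gives
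\[
\lambda\beta(s^\star-s_-)(s_+-s^\star)\ge w/2 .
\]
Both distances are at most $2kd$, so $\beta\ge1/(256k^2)$.

In particular, $\phi$ is concave on $\R$. Since $\phi(s^\star)>\phi(s_-)$, it is strictly increasing on $(-\infty,s_-]$. Its slope on $[0,\Delta]$ is $\alpha$, so $\alpha>0$ and $x$ is costly.

The decoy at $s_-$ gives the agent $\phi(s_-)+w\|z\|_\infty$. This is strictly more than any low decoy gives. It also exceeds $\phi(0)>x(0)$, so it beats the null action. Hence the response in $\I_0$ is a middle or high decoy, and its position is within $2kd$ of $s^\star$.

By \eqref{eq:sizes}, $|p(\omega)-p^\star(\omega)|$ is then at most $5kd$ for $\omega=0$, at most $3kd$ for $\omega=2k+1$, and at most $d+2w\le2d$ otherwise. Using \eqref{eq:probs},
\[
\mathrm{KL}(p\|p^\star)\le\frac{25k^2d^2}{0.2}+\frac{9k^2d^2}{0.4}+2k\cdot4d^2\cdot10k\le230k^2d^2\le10^{12}k^4\Delta^4 .\qedhere
\]
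\end{proof}

\subsection{Proofs of Proposition~\ref{prop:info} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Let $\theta$ be uniform on $\{\pm1\}^k$. By Theorem~\ref{thm:conc}, a fixed contract lies in $\C_\theta$ with probability at most $e^{-k/8}$. (A contract with $z=0$ never does.) The offers made in $\I_0$ are independent of $\theta$. So the probability of $\mathcal F_\theta$ in $\I_0$, averaged over $\theta$, is at most $1/4$. Fix a $\theta$ for which this probability is at most $1/4$.

Define a hybrid environment $\mathcal H$ as follows. If an offer is among the first $N$ costly offers and lies outside $\C_\theta$, then $\mathcal H$ responds as $\I_\theta$ does. Otherwise it responds as $\I_0$ does. By Lemma~\ref{lem:hidden} and the chain rule, the relative entropy between the transcripts in $\I_0$ and in $\mathcal H$ is at most $ND\le1/8$. By Pinsker's inequality, $\mathcal F_\theta$ has probability at most $1/2$ in $\mathcal H$.

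Lemma~\ref{lem:hidden} also shows that $\I_\theta$ and $\I_0$ agree on all non-costly offers outside $\C_\theta$. So $\mathcal H$ and $\I_\theta$ behave identically before the first offer that lies in $\C_\theta$ or is the $(N+1)$th costly offer. The event $\mathcal F_\theta$ is decided as soon as that offer is made, and it fails if there is no such offer. It therefore has the same probability in both environments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:utility} and~\ref{lem:hidden}, every $x\notin\C_\theta$ has $u(x)\le\OPT-\Delta$ in $\I_\theta$.

(i) Take $\Delta=2\eps$ and $k=\lceil32\log(1/\eps)\rceil$. For $C$ large enough, we have $\Delta\le10^{-8}/k^2$, $m\ge2k+1$, and $N+1\le\frac14\eps^{-4}\le\frac14e^{k/8}$. Suppose that the algorithm uses at most $N=\Omega(\eps^{-4}/\log^4(1/\eps))$ rounds, and regard its output as one more offer. An $\eps$-optimal output lies in $\C_\theta$ and so implies $\mathcal F_\theta$. The claim follows from Proposition~\ref{prop:info}.

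(ii) Take $k=\lceil8\log(4T)\rceil$ and $\Delta=(k^6T)^{-1/5}$. For $C$ large enough, we again have $\Delta\le10^{-8}/k^2$ and $m\ge2k+1$. Let $\theta$ be given by Proposition~\ref{prop:info}. Outside $\mathcal F_\theta$, either no offer lies in $\C_\theta$, or at least $N+1\ge1/(8D)$ offers are costly. By Lemma~\ref{lem:utility}(i), no round has negative regret. Hence
\[
\mathbb E[R(T)]\ge\frac12\min\Big\{\Delta T,\ \frac1{8D}\cdot\frac1{1280k^2}\Big\}
=\Omega\Big(\min\Big\{\Delta T,\frac1{k^6\Delta^4}\Big\}\Big)=\Omega\Big(\frac{T^{4/5}}{k^{6/5}}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cap}}

\begin{proof}
We use the rewards, vectors and tie-breaking rule of Section~5.1. Besides the null action, take three actions with costs $0.01$, $0.03$, $0.04$ and distributions
\[
p_1=e_0+0.4A,\qquad p_2=p_1+0.1B,\qquad p_3=p_2+\frac{0.2}k\Big(B+\sum_{i=1}^k\theta_iZ_i\Big).
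\]
The three slopes of each tail function are at least $40$, equal to $5$, and in $[0,40/k]$, respectively. Since $k\ge40$, both assumptions hold.

If the response is the null action or action $1$, then $u(x)\le0.8$. If it is action $2$, comparison with action $1$ gives $x(2k+1)\ge0.2$, so $u(x)\le0.9-0.5\cdot0.2=0.8$. Now consider the contract that pays $0.2$ on the outcomes selected by $\theta$. The agent's utilities from the four actions are $0$, $0.03$, $0.01$ and $0.04$. So he takes action $3$, and $\OPT\ge0.82$. A $0.01$-optimal contract must therefore induce action $3$.

If action $3$ is a best response, comparison with action $2$ gives $\beta+\ip\theta z\ge k/20$. For $x\in[0,Q]^{m+1}$, this requires $\ip\theta z\ge k/40$. For fixed $x$ and uniform $\theta$, Theorem~\ref{thm:conc} bounds the probability of this event by $\exp(-k/(3200Q^2))$. Until it occurs, the interaction coincides with that for the instance without action $3$, which does not depend on $\theta$. A union bound over the $N$ offers and the output bounds the success probability averaged over $\theta$, and the claim follows.
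\end{proof}

\end{document}
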